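\documentclass[conference,a4paper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}

\title{Gaussian Suboptimality and Large-Frame Limits in Sequential Lossy Compression With Conditional Kullback--Leibler Perception}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether the Gaussian solution of Stavrou and He for causal conditional perception survives when their Wasserstein-$2$ loss is replaced by the Kullback--Leibler (KL) divergence of the reconstruction from the source. Frames consist of $p$ independent copies of a scalar Markov source. For finite alphabets with positive probabilities and positive budgets, we find the limit of the nonanticipative rate-distortion-perception function (NRDPF) as $p\to\infty$. We then treat stationary, positively correlated Gauss--Markov sources under mean-squared error (MSE) and constant budgets. For $p=1$, two or more frames, and MSE below the source variance, Gaussian reproductions are strictly suboptimal whenever the perception budget is positive and excludes the classical solution. For large frames and long horizons, we obtain the optimal tradeoff in closed form. It is discontinuous at perfect realism, and Gaussian reproductions can miss its rate by an arbitrarily large factor. In the same limit, a total budget of $B$ nats per frame costs $(\frac14+o(1))Be^{-B}$ nats per sample more than marginal realism, as $B\to\infty$.
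\end{abstract}

\section{Introduction}
\label{sec:intro}

A low-latency video codec should output frames that look plausible given the frames already shown. The rate-distortion-perception framework \cite{blau} expresses plausibility as a divergence between the laws of the reconstruction and the source. When both laws are conditioned on earlier reconstructions, the reference law is a posterior, and it depends on the code under evaluation. A code can therefore improve its score by reshaping the reference. We determine how much can be gained in this way.

Without a perception constraint, causal compression is governed by the nonanticipative rate-distortion function (NRDF) \cite{gorbunov,tatikonda}. Marginal and joint perception losses were added in \cite{sadaf23}, a self-adaptive loss in \cite{sadaf25}, and a KL constraint on the whole sequence in \cite{zhang26}. The closest work is that of Stavrou and He \cite{sh}. They introduced the causal conditional criterion for a general divergence and related its NRDPF to the operational rate. For the squared Wasserstein-$2$ distance and scalar Gauss--Markov sources, they showed that jointly Gaussian reproductions are optimal and computed the NRDPF.

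The KL divergence is the natural candidate for extending that solution. Under KL, the criteria of \cite{sadaf25} and \cite{sh} are the same, and for a single Gaussian frame of any dimension, Gaussian reproductions are optimal under both KL and Wasserstein-$2$ \cite{qian}. Gaussian reconstructions are known to be suboptimal in some memoryless problems with limited common randomness \cite{xie}. Here common randomness is unlimited, and the loss is caused by the memory of the source.

{\bf Contributions.} For finite-alphabet Markov sources with positive probabilities, we (i) characterize the large-frame NRDPF at positive budgets (Theorem~\ref{thm:general}). For stationary, positively correlated Gauss--Markov sources under MSE and constant budgets, we (ii) decide exactly when Gaussian reproductions are optimal for scalar frames and MSE below the source variance (Proposition~\ref{prop:scalar}). For large frames and long horizons, we (iii) solve the problem in closed form (Theorem~\ref{thm:closed}) and show that Gaussian reproductions can lose a factor approaching $2$ in distortion and an unbounded factor in rate (Corollary~\ref{cor:jump}). In that limit we also (iv) give matching bounds on the cost of a large perception budget that does not grow with the frame size (Theorem~\ref{thm:total}).

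\section{Problem statement}
\label{sec:problem}

Let $X^n=(X_0,\ldots,X_n)$ be frames with $p$ components, where the component processes are independent copies of one scalar first-order Markov source. The reconstructions $Y_t$ take values in the same alphabet as $X_t$. Logarithms are natural.

\noindent\textbf{Sequential operation.} We identify a reproduction with the joint law $Q$ of $(X^n,Y^n)$. It is \textit{causal} if $Q_{X_0}=P_{X_0}$ and $Q_{X_t|X^{t-1},Y^{t-1}}=P_{X_t|X_{t-1}}$ for $t\ge1$. Mixtures, products, and component marginals of causal laws are causal. We call $Q$ \textit{scalar} if $p=1$. Its information, distortions, and conditional perception losses are
\begin{align}
I(Q)&\triangleq I_Q(X^n;Y^n),\qquad
\Delta_t(Q)\triangleq\sum_{i=1}^p\E_Q\,d(X_{t,i},Y_{t,i}),\nonumber\\
\Pi_t(Q)&\triangleq\E_Q\,\KL\big(Q_{Y_t|Y^{t-1}}\,\|\,Q_{X_t|Y^{t-1}}\big)\nonumber\\
&=\KL\big(Q_{Y^t}\,\|\,Q_{Y^{t-1},X_t}\big).\label{eq:Pi}
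\end{align}
All three are convex in $Q$, and $I(Q)$ equals the directed information used in \cite{sh}. The order of the arguments in \eqref{eq:Pi} is that of \cite{qian,xie}. We call $Q$ \textit{regular} if all these quantities are finite.

\noindent\textbf{Rate per sample.} The NRDPF is
\begin{equation}
R_{n,p}(\mathbf D,\mathbf P)\triangleq
\inf_{\substack{Q\text{ causal}:\ \Delta_t(Q)\le pD_t,\\ \Pi_t(Q)\le pP_t,\ 0\le t\le n}}
\frac{I(Q)}{p(n+1)}.\label{eq:nrdpf}
\end{equation}

\begin{remark}[Operational meaning]
By \cite[Theorem~1]{sh}, with unlimited common randomness the least prefix-free rate per sample lies between $R_{n,p}$ and $R_{n,p}+O(p^{-1}\log(2+pR_{n,p}))$. Our large-frame limits are therefore also operational limits.
\end{remark}

We use two standard inequalities. The first is the Donsker--Varadhan bound \cite[Lemma~1.4.3]{dupuis},
\begin{equation}
\KL(\mu\|\nu)\ge\E_\mu F-\log\E_\nu e^F.\label{eq:DV}
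\end{equation}
The second is Talagrand's inequality \cite{talagrand}: if $\nu$ is Gaussian with covariance at most the identity, then
\begin{equation}
W_2^2(\mu,\nu)\le2\,\KL(\mu\|\nu).\label{eq:Tal}
\end{equation}

The next proposition shows that the reference law in \eqref{eq:Pi} can be supplied by reproductions that are almost never used. It rests on the mixture bound familiar from universal prediction \cite{merhav}.

\begin{proposition}[Rare auxiliary reproductions]
\label{prop:mix}
Let $Q$ and $Q^{(0)},\ldots,Q^{(n)}$ be scalar causal laws, with every $Q^{(t)}$ regular. Suppose that for all $t$,
\[
\Delta_t(Q)<D_t,\qquad
\KL\big(Q_{Y^t}\,\|\,Q^{(t)}_{Y^{t-1},X_t}\big)<P_t.
\]
Then $\limsup_{p\to\infty}R_{n,p}(\mathbf D,\mathbf P)\le I(Q)/(n+1)$.
\end{proposition}
\begin{IEEEproof}
Let $C$ bound the information, distortions, and perception losses of all the $Q^{(s)}$, and put
\[
\bar Q=(1-\epsilon)Q^{\otimes p}+\frac{\epsilon}{n+1}\sum_{s=0}^n(Q^{(s)})^{\otimes p}.
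\]
By convexity, $I(\bar Q)/p\le I(Q)+\epsilon C$ and $\Delta_t(\bar Q)/p\le\Delta_t(Q)+\epsilon C$. For every $s$, the measure $\bar Q_{Y^{t-1},X_t}$ is at least $\frac{\epsilon}{n+1}(Q^{(s)}_{Y^{t-1},X_t})^{\otimes p}$. Apply convexity of KL in its first argument. Then use this lower bound with $s=t$ for the main term, and with its own index for each auxiliary term. We obtain
\[
\frac{\Pi_t(\bar Q)}p\le\KL\big(Q_{Y^t}\|Q^{(t)}_{Y^{t-1},X_t}\big)+\epsilon C+\frac1p\log\frac{n+1}{\epsilon}.
\]
Thus, for each small $\epsilon>0$, $\bar Q$ is feasible for all large $p$. Let $p\to\infty$ and then $\epsilon\downarrow0$.
\end{IEEEproof}

\section{Large-Frame Characterization}
\label{sec:general}

We now show that Proposition~\ref{prop:mix} captures everything that large frames can gain. For a scalar law $Q$, define
\begin{equation}
\Gamma_t(Q)\triangleq\inf_{Q'\text{ scalar causal}}\KL\big(Q_{Y^t}\,\|\,Q'_{Y^{t-1},X_t}\big).\label{eq:Gamma}
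\end{equation}
Unlike $\Pi_t$, this loss depends on $Q$ only through the law of the reconstruction.

\begin{theorem}[Finite-alphabet Markov sources]
\label{thm:general}
Suppose that the scalar source has a finite alphabet and positive initial and transition probabilities, and that $0\le d<\infty$ with $d(x,x)=0$. If all $D_t,P_t>0$, then
\begin{equation}
\lim_{p\to\infty}R_{n,p}(\mathbf D,\mathbf P)=
\inf_{\substack{Q\text{ scalar causal}:\\ \Delta_t(Q)\le D_t,\ \Gamma_t(Q)\le P_t\ \forall t}}\frac{I(Q)}{n+1}.\label{eq:single}
\end{equation}
The right-hand side is a lower bound on $R_{n,p}$ for every $p$.
\end{theorem}
\begin{IEEEproof}
{\bf Converse.} Let $Q$ be feasible in \eqref{eq:nrdpf}, with component marginals $Q_i$, and fix $t$. Define a law $\nu$ of $(X^t,Y^{t-1})$ by drawing $(Y^{t-1},X_t)$ from $Q_{Y^t}$ and then drawing $X^{t-1}$ from $Q_{X^{t-1}|Y^{t-1},X_t}$. Then $\KL(\nu\|Q_{X^t,Y^{t-1}})=\Pi_t(Q)$. Expand this divergence by the chain rule in the order $X_0,Y_0,\ldots,X_t$, and discard the terms belonging to the $Y_s$. By causality,
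\[
\Pi_t(Q)\ge K(\nu)\triangleq\sum_{s=0}^t\E_\nu\KL\big(\nu_{X_s|X^{s-1},Y^{s-1}}\|P_{X_s|X_{s-1}}\big).
\]
Each summand is a cross-entropy, which is additive over components, minus $H_\nu(X_s|X^{s-1},Y^{s-1})$, which is subadditive. Hence $K(\nu)\ge\sum_iK(\nu_i)$, where the $\nu_i$ are the component marginals.

Let $Q_i'$ be a scalar causal law that generates $Y_s$, for $s<t$, from $(\nu_i)_{Y_s|X^s,Y^{s-1}}$. The chain rule gives $K(\nu_i)=\KL(\nu_i\|(Q_i')_{X^t,Y^{t-1}})$. Keeping only $(Y^{t-1},X_t)$ shows that this is at least $\Gamma_t(Q_i)$. Therefore $\sum_i\Gamma_t(Q_i)\le pP_t$. Since the source components are independent, $\sum_iI(Q_i)\le I(Q)$. Joint convexity of KL makes $\Gamma_t$ convex, so $p^{-1}\sum_iQ_i$ is feasible in \eqref{eq:single} and has information at most $I(Q)/p$.

\noindent{\bf Achievability.} The reproduction $Y^n=X^n$ has $\Delta_t=\Gamma_t=0$ and finite information. Mixing it into a feasible $Q$ with a small weight makes every constraint in \eqref{eq:single} strict, at an arbitrarily small cost. Positivity of the source probabilities makes every causal law regular. Apply Proposition~\ref{prop:mix} with $Q^{(t)}$ nearly attaining \eqref{eq:Gamma}.
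\end{IEEEproof}

\begin{remark}[Relation to other perception losses]
Data processing and the choice $Y^n=X^n$ for $Q'$ give
\[
\KL(Q_{Y_t}\|P_{X_t})\le\Gamma_t(Q)\le\KL(Q_{Y^t}\|P_{X^t}).
\]
For large frames and positive budgets, the conditional criterion thus lies between the marginal and joint criteria of \cite{sadaf23}. At $\mathbf P=\mathbf 0$, in contrast, the equality $Q_{Y^t}=Q_{Y^{t-1},X_t}$ passes to component marginals, and $R_{n,p}=R_{n,1}$ for all $p$.
\end{remark}

\section{Case Study: Gauss--Markov Sources}
\label{sec:gauss}

From now on, the distortion is squared error and
\begin{equation}
X_{t+1}=\alpha X_t+W_t,\qquad 0<\alpha<1,\quad\sigma^2=1-\alpha^2,\label{eq:GM}
\end{equation}
with independent $X_0\sim\mathcal N(0,\mathrm I_p)$ and $W_t\sim\mathcal N(0,\sigma^2\mathrm I_p)$. The budgets are constant, $D_t=D$ and $P_t=P$. We write
\[
f(\delta)=\tfrac12\log\Big(\alpha^2+\frac{\sigma^2}{\delta}\Big),\qquad w_j=\sigma\alpha^j,
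\]
and $S_j=\sum_{i<j}w_i^2=1-\alpha^{2j}$. The function $f$ is the classical NRDF \cite{gorbunov,tatikonda}. It is convex and strictly decreasing on $(0,1]$.

\noindent{\bf The classical rate bound.} For a causal $Q$, let $A_t=\E[X_t|Y^t]$ and $\delta_t=\E|X_t-A_t|^2/p\le1$. The one-step prediction error is $\lambda_t=\alpha^2\delta_{t-1}+\sigma^2$, with $\lambda_0=1$. We recall the known bound in the form that we need:
\begin{align}
I(Q)&\ge I(X_n;Y^n)+\sum_{t<n}I(X_t;Y^t|X_{t+1})\label{eq:back}\\
&\ge\frac p2\log\frac1{\delta_n}+p\sum_{t<n}f(\delta_t)\ \ge\ p(n+1)f(\bar\delta),\label{eq:rate}
\end{align}
where $\bar\delta$ is the mean of $\delta_0,\ldots,\delta_n$. Here \eqref{eq:back} follows from the chain rule in reverse time and the Markov property. For \eqref{eq:rate}, $X_t$ given $X_{t+1}$ has covariance $\sigma^2\mathrm I_p$, whereas estimating $X_t-A_t$ linearly from $X_{t+1}-\alpha A_t$ leaves error $\sigma^2\delta_t/\lambda_{t+1}$ per sample. The maximum-entropy bound and Jensen's inequality finish the argument.

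\noindent{\bf Innovations parametrization.} Fix $\delta\in(0,1)$, and put $\rho=\sqrt{1-\delta}$ and $\lambda=\alpha^2\delta+\sigma^2$. Extend the scalar source to negative times, which the encoder can do by sampling given $X_0$. Observe it in white Gaussian noise of variance $(1/\delta-1/\lambda)^{-1}$, and let $\xi_t$ be the normalized innovations of the stationary Kalman filter. They are independent $\mathcal N(0,1)$ variables, and the filter output $\rho\sum_{j\ge0}w_j\xi_{t-j}$ has MSE $\delta$. For a square-summable sequence $g$, let $Q[\delta,g]$ be the causal law with $Y_t=\sum_{j\ge0}g_j\xi_{t-j}$. It satisfies
\begin{equation}
I\le\tfrac12\log\tfrac1\delta+nf(\delta),\qquad
\Delta_t=\delta+\sum_{j\ge0}(g_j-\rho w_j)^2.\label{eq:Qg}
\end{equation}
The law of $Y^n$ under $Q[\delta,g]$ does not depend on $\delta$.

The stationary form of the perfect-realism solution of \cite{sh} is $Q[\delta,g^\delta]$, where $g^\delta_0=\sqrt\lambda$ and $g^\delta_j=\rho w_j$ for $j\ge1$. Under it, $X_t$ and $Y_t$ have the same law given the past innovations, so $\Pi_t=0$. Its MSE is the increasing function
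\begin{equation}
D_{\rm pr}(\delta)=\delta+(\sqrt\lambda-\sigma\rho)^2=2\lambda-2\sqrt{\lambda(\lambda-\delta)}.\label{eq:Dpr}
\end{equation}

We first show that the Gaussian optimality of \cite[Proposition~2]{sh} fails under KL even for scalar frames. Let $k(r)=\frac12(r-1-\log r)$. The classical optimal reproduction at MSE $D$ has, for $t\ge1$, the loss
\[
P_{\rm cl}(D)=k\Big(1-\frac{D}{\alpha^2D+\sigma^2}\Big).
\]

\begin{proposition}[Gaussian suboptimality]
\label{prop:scalar}
For the source \eqref{eq:GM}, let $p=1$, $n\ge1$, and $0<D<1$. Restricting \eqref{eq:nrdpf} to jointly Gaussian laws strictly increases its value if and only if $0<P<P_{\rm cl}(D)$.
\end{proposition}
\begin{IEEEproof}
At $P=0$, the constraint is that of \cite[Proposition~2]{sh}, so nothing is lost. If $P\ge P_{\rm cl}(D)$, the classical reproduction is feasible, since its loss $k(1-D)$ at $t=0$ is smaller still. It attains the first bound in \eqref{eq:rate} with $\delta_t=D$ and is optimal. Now let $0<P<P_{\rm cl}(D)$, and define $q\in(0,1)$ by $k(q^2)=P$.

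\emph{The best Gaussian law.} This step follows \cite[Theorems~2 and~3]{sh}. A Gaussian law with $v_t=\operatorname{var}(Y_t|Y^{t-1})$ has $\Pi_t\ge k(v_t/\lambda_t)$ and $\Delta_t\ge\delta_t+(\sqrt{v_t}-\sqrt{\lambda_t-\delta_t})^2$. Feasibility therefore requires
\begin{equation}
\delta_t+\big(q\sqrt{\lambda_t}-\sqrt{\lambda_t-\delta_t}\big)_+^2\le D.\label{eq:gfeas}
\end{equation}
The left side increases in $\delta_t$ and is nonincreasing in $\lambda_t$. Successively taking the largest admissible $\delta_t\le\lambda_t$ thus maximizes all the $\delta_t$ at once. By the same monotonicity and $\lambda_1\le\lambda_0$, these values satisfy $1>D\ge\delta_0\ge\delta_1\ge\cdots>0$. Hence $\delta_t<\lambda_t$ for all $t$. Put $v_t=\max\{q^2\lambda_t,\lambda_t-\delta_t\}<\lambda_t$ and $m_t=\E[X_t|Y^{t-1}]$, and let $G$ be the law given by
\[
Y_t=m_t+\frac{\sqrt{v_t(\lambda_t-\delta_t)}}{\lambda_t}(X_t-m_t)+V_t,
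\]
with independent $V_t\sim\mathcal N(0,v_t\delta_t/\lambda_t)$. It is nondegenerate, feasible, and attains the first bound in \eqref{eq:rate}. So it is optimal among Gaussian laws.

We have $\delta_n<D$. Otherwise \eqref{eq:gfeas} and $\lambda_n\le\alpha^2D+\sigma^2$ would give $P\ge P_{\rm cl}(D)$. Let $G'$ agree with $G$ before time $n$, and use a slightly larger $\delta_n'<\min\{D,\lambda_n\}$ with $v_n'=\lambda_n-\delta_n'$. Then $I(G')<I(G)$ and $\Pi_n(G')<\infty$, and $G'$ meets every constraint except possibly that on $\Pi_n$.

\emph{A perturbation.} Let $\Lambda=dG_{Y^n}/dG_{Y^{n-1},X_n}$. Since $v_n<\lambda_n$, $\Lambda$ is a decaying Gaussian function of $x-m_n$. As $X_n-m_n=\alpha(X_{n-1}-A_{n-1})+W_{n-1}$,
\begin{align*}
\Psi&\triangleq\E_G[\Lambda(Y^{n-1},X_n)\,|\,X^{n-1},Y^{n-1}]\\
&=c_1\exp\big(-c_2(X_{n-1}-A_{n-1})^2\big)
\end{align*}
with $c_1,c_2>0$. The linear function $A_{n-1}$ has a nonzero coefficient on $Y_{n-1}$, because $\delta_{n-1}<\lambda_{n-1}$. So $\partial^2_{x_{n-1}}\partial_{y_{n-1}}\Psi\not\equiv0$. Integrating by parts, we find a smooth compactly supported $\chi(x^{n-1},y^{n-1})$ such that
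\[
u=\partial^2_{x_{n-1}}\partial_{y_{n-1}}\chi\quad\text{satisfies}\quad\int u\Psi=1.
\]
Let $\varphi$ be $u$ divided by the density of $G_{X^{n-1},Y^{n-1}}$. It is bounded. For small $\epsilon>0$, set $dG_\epsilon=(1+\epsilon\varphi)\,dG$.

Since $\int u\,dy_{n-1}=0$, only the kernel generating $Y_{n-1}$ has changed, and $G_\epsilon$ is a causal law. Since $\int u\,dx_{n-1}=0$, the law of $Y^{n-1}$ is unchanged. Thus $\Pi_t$ is unchanged for $t<n$. A third derivative annihilates quadratics and the last stage is linear, so all first and second moments of $(X^n,Y^n)$ are unchanged. In particular, so are the distortions. Gaussian log-density ratios are quadratic, whence
\[
I(G_\epsilon)\le\KL(G_\epsilon\|P_{X^n}\otimes G_{Y^n})=I(G)+\KL(G_\epsilon\|G),
\]
and the last term is $O(\epsilon^2)$. Write $\bar\varphi(Y^{n-1},X_n)=\E_G[\varphi|Y^{n-1},X_n]$. In the same way,
\begin{align*}
\Pi_n(G_\epsilon)&=\KL\big((G_\epsilon)_{Y^n}\|G_{Y^n}\big)+\Pi_n(G)\\
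&\quad-\E_{G_\epsilon}\log\big(1+\epsilon\bar\varphi(Y^n)\big)\\
&=\Pi_n(G)-\epsilon+O(\epsilon^2),
\end{align*}
because $\E_G\bar\varphi(Y^n)=\E_G[\varphi\Lambda(Y^{n-1},X_n)]=\int u\Psi=1$.

Finally, fix $c>0$ with $c\,\Pi_n(G')<1$. By convexity, $(1-c\epsilon)G_\epsilon+c\epsilon G'$ is feasible for small $\epsilon$. Its information is at most $I(G)-c\epsilon(I(G)-I(G'))+O(\epsilon^2)<I(G)$.
\end{IEEEproof}

Moment-preserving perturbations were used to disprove Gaussian optimality in network problems by Abbe and Zheng \cite{abbe}. As in Witsenhausen's example \cite{wits}, the gain comes from an earlier stage shaping the law faced by a later one.

For large frames, the gain can be computed exactly. Define
\[
D^\star(R,P)\triangleq\inf\Big\{D:\limsup_{n\to\infty}\limsup_{p\to\infty}R_{n,p}(D,P)\le R\Big\}.
\]
Let $D^{\rm G}(R,P)$ be the same quantity when \eqref{eq:nrdpf} is restricted to jointly Gaussian laws, with arbitrary dependence across components.

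\begin{theorem}[Closed-form solution]
\label{thm:closed}
For the source \eqref{eq:GM}, let $R,P>0$, $\delta=f^{-1}(R)=\sigma^2/(e^{2R}-\alpha^2)$, and $\rho=\sqrt{1-\delta}$. For $\kappa\ge0$ and $j\ge0$, let $\tau_j$ be the positive root of
\begin{equation}
\kappa\tau+\rho\sqrt{(1+\tau S_j)(1+\tau S_{j+1})}=1,\label{eq:tau}
\end{equation}
and define
\begin{gather*}
g_j=\frac{w_j}{\sqrt{(1+\tau_jS_j)(1+\tau_jS_{j+1})}},\quad
L_j=\log\frac{1+\tau_jS_{j+1}}{1+\tau_jS_j},\\
\mathsf D(\kappa)=\delta+\sum_{j\ge0}(g_j-\rho w_j)^2,\quad
\mathsf P(\kappa)=\frac12\sum_{j\ge0}(L_j-\tau_jg_j^2).
\end{gather*}
Then $D^\star(R,P)=\mathsf D(\kappa)$, where $\kappa=0$ if $P\ge\mathsf P(0)$, and otherwise $\kappa$ is the unique solution of $\mathsf P(\kappa)=P$.
\end{theorem}
\begin{IEEEproof}
The left side of \eqref{eq:tau} increases from $\rho<1$ to infinity. So $\tau_j$ is well defined, decreases in $j$, and decreases continuously to $0$ as $\kappa\to\infty$. Also $\kappa\tau_j<1$ and
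\begin{equation}
g_j=\rho w_j/(1-\kappa\tau_j).\label{eq:gj}
\end{equation}
As functions of $\tau_j$, $L_j'=g_j^2$ and $g_j^2$ is strictly decreasing. Hence $L_j-\tau_jg_j^2$ is positive and strictly increasing in $\tau_j$. The bounds $L_j\le\tau_0w_j^2$ and $g_j\le w_j$ show that both series converge uniformly in $\kappa$. Thus $\mathsf D$ and $\mathsf P$ are continuous, and $\mathsf P$ decreases strictly to $0$.

\noindent{\bf Converse.} Let $Q$ be feasible for $(D,P)$, with any $p$. Fix $J\ge1$ and $J\le t\le n$, and put
\[
M_j=\E[Y_t|Y^{t-j}],\qquad a_j^2=\E|M_j-M_{j+1}|^2/p.
\]
In the following test function only, read $\tau_J$ as $0$:
\[
F_j(y^{t-1},x)=-\frac12\sum_{i=j}^{J-1}(\tau_i-\tau_{i+1})|x-M_{i+1}|^2.
\]
Orthogonality of martingale increments gives $\E F_0(Y^t)=-\frac p2\sum_{j<J}\tau_ja_j^2$.

Next evaluate $F_j$ at $(Y^{t-1},X_t)$, and condition on $(X^{t-j-1},Y^{t-j-1})$. All the centers in $F_j$ are then fixed. By causality, $X_t$ is Gaussian with covariance $S_{j+1}\mathrm I_p$. Weighting this law by $e^{F_{j+1}}$ and normalizing gives a Gaussian with covariance $v\mathrm I_p$, where $v=S_{j+1}/(1+\tau_{j+1}S_{j+1})$. Any such Gaussian $Z$ satisfies $\E e^{-\theta|Z-m|^2/2}\le(1+\theta v)^{-p/2}$ for all $m$ and $\theta\ge0$. With $\theta=\tau_j-\tau_{j+1}$,
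\[
\E e^{F_j}\le\Big(\frac{1+\tau_{j+1}S_{j+1}}{1+\tau_jS_{j+1}}\Big)^{p/2}\E e^{F_{j+1}}.
\]
Multiplying over $j<J$ and using $F_J=0$ and $S_0=0$, we get $\log\E e^{F_0}\le-\frac p2\sum_{j<J}L_j$. Now \eqref{eq:DV} yields
\begin{equation}
2P\ge\sum_{j<J}(L_j-\tau_ja_j^2).\label{eq:Plow}
\end{equation}

Let $b_s^2=\E|A_s-\alpha A_{s-1}|^2/p=\lambda_s-\delta_s$. Decompose $X_t-Y_t$ into $X_t-A_t$ and the martingale increments of $A_t-Y_t$. Since $\E[A_t|Y^{t-j}]=\alpha^jA_{t-j}$, the triangle inequality gives
\begin{equation}
D\ge\delta_t+\sum_{j<J}(a_j-\alpha^jb_{t-j})^2.\label{eq:Dlow}
\end{equation}
With $\theta_j=\kappa\tau_j/(1-\kappa\tau_j)$, we have for all real $a,z$
\begin{equation}
(a-z)^2-\kappa\tau_ja^2\ge-\theta_jz^2,\label{eq:square}
\end{equation}
with equality at $a=z/(1-\kappa\tau_j)$. Add $\kappa$ times \eqref{eq:Plow} to \eqref{eq:Dlow}, apply \eqref{eq:square}, and average over $t$. The average of $b_{t-j}^2$ is $\sigma^2(1-\bar\delta)+O(J/n)$, so
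\[
D+2\kappa P\ge\bar\delta+\sum_{j<J}\big(\kappa L_j-\theta_jw_j^2(1-\bar\delta)\big)-O(J/n).
\]
The right side increases in $\bar\delta$. If the rates are at most $R+o(1)$ as $n\to\infty$, then \eqref{eq:rate} gives $\bar\delta\ge\delta-o(1)$. Letting $n\to\infty$ and then $J\to\infty$,
\[
D+2\kappa P\ge\delta+\sum_{j\ge0}(\kappa L_j-\theta_j\rho^2w_j^2)=\mathsf D(\kappa)+2\kappa\mathsf P(\kappa).
\]
The last step is the equality case of \eqref{eq:square}, by \eqref{eq:gj}. Since $\kappa P=\kappa\mathsf P(\kappa)$, we conclude that $D\ge\mathsf D(\kappa)$.

\noindent{\bf Achievability.} Let $D>\mathsf D(\kappa)$. Choose $\kappa'>\kappa$ with $\mathsf D(\kappa')<D$, and note that $\mathsf P(\kappa')<P$. Use the $\tau_j,g_j,L_j$ of $\kappa'$ for $j<J$, and set $g_J=\alpha^J$ and $g_j=0$ for $j>J$. By \eqref{eq:Qg}, $Q=Q[\delta,g]$ has MSE below $D$ for large $J$, and its long-run rate is at most $R$. It remains to construct the laws $Q^{(t)}$ of Proposition~\ref{prop:mix}.

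Fix $t$. Let $Z_j=W_{t-j-1}/\sigma$ for $0\le j<J$, so that $X_t=\sum_{j<J}w_jZ_j+\alpha^JX_{t-J}$. Define a $J\times J$ upper triangular matrix $T$ by
\[
T_{ii}=\frac{g_i(1+\tau_iS_i)}{w_i},\qquad T_{ji}=-\tau_ig_iw_j\quad(j<i).
\]
Then $\sum_jw_jT_{ji}=g_i$. Put $(\zeta_0,\ldots,\zeta_{J-1})^{\mathsf T}=T^{-1}Z$ and $\zeta_J=X_{t-J}$. It follows that $X_t=\sum_{i\le J}g_i\zeta_i$, and that $\zeta_i$ depends only on the source up to time $t-i$. Moreover, $T_{ii}^2=e^{-L_i}=1-\tau_ig_i^2(1+\tau_iS_i)$. Therefore
\begin{align}
&\KL\big(\mathcal N(0,\mathrm I_{J+1})\,\|\,\mathrm{law}(\zeta)\big)\nonumber\\
&\quad=\frac12\sum_{i<J}\big(T_{ii}^2+\tau_i^2g_i^2S_i-1-\log T_{ii}^2\big)\nonumber\\
&\quad=\frac12\sum_{i<J}(L_i-\tau_ig_i^2)<P.\label{eq:zeta}
\end{align}
For $1\le i\le J$, let $\xi'_{t-i}$ be $\zeta_i$ plus independent $\mathcal N(0,\eta)$ noise. Let all other $\xi'_s$ be independent $\mathcal N(0,1)$ variables. Define $Q^{(t)}$ by $Y_s=\sum_jg_j\xi'_{s-j}$. For $\eta>0$ this is a causal nondegenerate Gaussian law, and hence it is regular.

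Put $\xi''_t=(X_t-\sum_{i=1}^Jg_i\xi'_{t-i})/g_0$. The linear map that produces $Y^t$ from $(\xi_s)_{s\le t}$ under $Q$ also produces $(Y^{t-1},X_t)$ from $((\xi'_s)_{s<t},\xi''_t)$ under $Q^{(t)}$. The inputs before time $t-J$ are independent standard normals in both cases. As $\eta\downarrow0$, the covariance of $(\xi''_t,\xi'_{t-1},\ldots,\xi'_{t-J})$ tends to the nonsingular covariance of $\zeta$. Data processing and \eqref{eq:zeta} give $\KL(Q_{Y^t}\|Q^{(t)}_{Y^{t-1},X_t})<P$ for small $\eta$, as required.
\end{IEEEproof}

\begin{corollary}[Discontinuity at perfect realism]
\label{cor:jump}
For the source \eqref{eq:GM}, let $R>0$ and $\delta=f^{-1}(R)$. Then
\begin{align}
\lim_{P\downarrow0}D^\star(R,P)&=\frac{2\delta}{1+\sqrt{1-\delta}},\label{eq:zeroplus}\\
\lim_{P\downarrow0}D^{\rm G}(R,P)=D^\star(R,0)&=\frac{2\delta}{1+\sqrt{1-e^{-2R}}},\label{eq:zero}
\end{align}
and \eqref{eq:zero} is strictly larger. The ratio of \eqref{eq:zero} to \eqref{eq:zeroplus} tends to $2$ as $\alpha\uparrow1$ and then $R\downarrow0$. The rates at which they reach a given $D\in(0,2)$ have a ratio tending to $(4-D)/(2-D)$ as $\alpha\uparrow1$, which is unbounded as $D\uparrow2$.
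\end{corollary}
\begin{IEEEproof}
As $\kappa\to\infty$, $g_j\to w_j$ and $\mathsf D(\kappa)\to2-2\rho$, which is \eqref{eq:zeroplus}. The right side of \eqref{eq:zero} is $D_{\rm pr}(\delta)$, and the Gaussian law $Q[\delta,g^\delta]^{\otimes p}$ attains it with $P=0$.

For the matching lower bound, use \eqref{eq:Dlow} with $J=1$. If $P=0$, then $a_0=\sqrt{\lambda_t}$. If $Q$ is jointly Gaussian, then $Q_{X_t|Y^{t-1}}$ is Gaussian with covariance at most $\mathrm I_p$, and \eqref{eq:Tal} gives $|a_0-\sqrt{\lambda_t}|\le\sqrt{2P}$. As $0\le\sqrt{\lambda_t}-b_t\le1$, both cases yield
\[
D+\sqrt{8P}\ge2\lambda_t-2\sqrt{\lambda_t(\lambda_t-\delta_t)}.
\]
The right side is convex and continuous in $(\lambda_t,\delta_t)$. Averaging over $t$ and using \eqref{eq:rate} gives $D+\sqrt{8P}\ge D_{\rm pr}(\delta)$ in the limit, which proves \eqref{eq:zero}.

Strictness holds because $\delta<\delta/\lambda=e^{-2R}$. For fixed $R$, $\delta\to0$ as $\alpha\uparrow1$, which gives the factor $2$. For fixed $D$, \eqref{eq:zeroplus} needs $\delta=D-D^2/4$, whereas \eqref{eq:zero} needs $\delta\to D/2$. The rate ratio follows from $f(\delta)\sim\sigma^2(1-\delta)/(2\delta)$.
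\end{IEEEproof}

The factor $2$ is the largest possible, since $\delta\le D^\star\le D^{\rm G}\le2\delta$. The value \eqref{eq:zeroplus} is also the optimum under marginal realism, which asks only that $Q_{Y_t}=P_{X_t}$. Indeed, that condition gives $D\ge2-2\sqrt{1-\delta_t}$ by the Cauchy--Schwarz inequality. The bound is attained by $Q[\delta,w]$, which rescales the Kalman estimate as \cite{zhang21} does for a single frame.

\noindent\textbf{Numerical example.} Take $\alpha=0.99$ and $0.1$ bit per sample. The classical MSE is $0.118$, and perfect conditional realism raises it to $0.174$. Gaussian reproductions stay near $0.174$ for small $P$. The optimal large-frame MSE is below $0.122$ for every $P>0$.

The jump suggests measuring the loss per frame instead of per sample. The last result shows that a budget independent of $p$ already removes almost all of the jump, and it identifies the remainder.

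\begin{theorem}[Bounded loss per frame]
\label{thm:total}
For the source \eqref{eq:GM}, fix $D\in(0,2)$, and let $\rho=1-D/2$ and $\delta=1-\rho^2$. The lower and upper limits of $R_{n,p}(D,B/p)$ as $\min\{n,p\}\to\infty$ are both
\begin{equation}
f(\delta)+\big(\tfrac14+o(1)\big)Be^{-B},\qquad B\to\infty.\label{eq:total}
\end{equation}
The upper bound also holds for every fixed $p$ as $n\to\infty$.
\end{theorem}
\begin{IEEEproof}
Constants in estimates as $B\to\infty$ depend only on $\alpha$ and $D$.

\noindent{\bf Achievability.} Let $\epsilon=e^{-B}$, $\delta'=\sqrt\epsilon$, and $g=g^{\delta'}$. Both $g$ and $w$ are unit vectors, and $\sum_j(g_j-w_j)^2=O(\epsilon)$. Hence $\sum_jg_jw_j=1-O(\epsilon)$. Choose $\delta''=\delta-O(\epsilon)$ with $\sqrt{1-\delta''}\sum_jg_jw_j=\rho$, and put
\[
\bar Q=(1-\epsilon)\,Q[\delta'',g]^{\otimes p}+\epsilon\,Q[\delta',g]^{\otimes p}.
\]
By \eqref{eq:Qg}, the first term has MSE $D$. The second has MSE at most $2\delta'\le D$ for large $B$. The two terms induce the same law on $Y^n$, and the second has zero perception loss. Thus $\bar Q_{Y^{t-1},X_t}\ge\epsilon\bar Q_{Y^t}$, so $\Pi_t(\bar Q)\le B$. As $n\to\infty$, uniformly in $p$, the rate is at most
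\[
f(\delta'')+\epsilon f(\delta')=f(\delta)+\big(B/4+O(1)\big)e^{-B}.
\]

\noindent{\bf Converse.} We show that a nearly optimal code must reproduce a frame almost exactly with probability about $e^{-B}$. Fix a large $B$. Take feasible laws with $n,p\to\infty$ whose rates converge to the lower limit, and write that limit as $f(\delta)+\gamma$. By achievability, $\gamma\le O(Be^{-B})$.

\emph{Limiting correlations.} Write $\langle x,y\rangle=x^{\mathsf T}y/p$ and $\|x\|^2=\langle x,x\rangle$. Draw $t$ uniformly from $\{1,\ldots,n-1\}$, and put $c_t=\langle X_t,Y_t\rangle$ and $r_t=\langle Y_t,Y_{t-1}\rangle$. Data processing gives $\KL(Q_{Y_s}\|\mathcal N(0,\mathrm I_p))\le B$. By \eqref{eq:Tal}, $\|Y_s\|^2\to1$ in $L^1$, uniformly in $s$, and the same holds for $\|X_s\|^2$. Along a subsequence, therefore,
\[
(c_t,c_{t-1},r_t)\Rightarrow(c,c',r)\in[-1,1]^3.
\]
The variables $c$ and $c'$ have the same law because $n\to\infty$. The distortion constraint and uniform integrability give $\E c\ge\rho$.

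Since $W_{t-1}$ is independent of $Y_{t-1}$, we have $\langle X_t,Y_{t-1}\rangle=\alpha c_{t-1}+o_{\mathbb P}(1)$, where $o_{\mathbb P}(1)$ tends to zero in probability. Apply the map $(y^{t-1},x)\mapsto\langle x,y_{t-1}\rangle$ to both laws in \eqref{eq:Pi}. Data processing, convexity, and weak lower semicontinuity of KL give
\begin{equation}
\KL\big(\mathrm{law}(r)\,\|\,\mathrm{law}(\alpha c)\big)\le B.\label{eq:rc}
\end{equation}

\emph{A pathwise rate bound.} For a given $t$, the vector $U=(X_t-\alpha X_{t+1})/\sigma$ is standard Gaussian and independent of $X_{t+1}$. Choose, as a measurable function of $(X_{t+1},Y_t,Y_{t-1})$, a three-dimensional subspace $\mathcal V$ containing these vectors. Let $\omega$ be the squared sine of the angle between $U$ and $\mathcal V$. If $U$ were independent of $\mathcal V$, then $\omega$ would be $\mathrm{Beta}(\frac{p-3}2,\frac32)$, and $\omega^{-(p-5)/2}$ would have mean $O(p^{3/2})$. So \eqref{eq:DV} gives
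\begin{equation}
I(X_t;Y^t|X_{t+1})\ge\frac{p-5}2\,\E\log\frac1\omega-O(\log p).\label{eq:angle}
\end{equation}
Let $z=\langle X_t-c_tY_t,Y_{t-1}\rangle$ and $N=X_t-c_tY_t-zY_{t-1}$. Then
\[
\|N\|^2=1-c_t^2-(\alpha c_{t-1}-c_tr_t)^2+o_{\mathbb P}(1).
\]
Both $\sigma U-N$ and $\alpha N+W_t$ lie in $\mathcal V$, and $W_t$ is independent of $N$. Projecting $N$ onto $\alpha N+W_t$ shows that
\[
\omega\le\frac{\|N\|^2}{\alpha^2\|N\|^2+\sigma^2}+o_{\mathbb P}(1).
\]
Combine \eqref{eq:back} and \eqref{eq:angle}. Since $\log(1/\omega)\ge0$, Fatou's lemma for weak convergence gives
\begin{equation}
f(\delta)+\gamma\ge\E f\big(1-c^2-(\alpha c'-cr)^2\big).\label{eq:fatou}
\end{equation}

\emph{Stability.} We have $f'\le-\sigma^2/2$ on $(0,1]$. Also,
\[
\psi(x)\triangleq f(1-x^2)=\frac12\log\frac{1-\alpha^2x^2}{1-x^2}
=\sum_{m\ge1}\frac{1-\alpha^{2m}}{2m}x^{2m}
\]
satisfies $\psi''\ge\sigma^2$ and $\psi'(\rho)>0$. Thus
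\[
\beta(x)\triangleq\psi(x)-\psi(\rho)-\psi'(\rho)(x-\rho)\ge\tfrac{\sigma^2}2(x-\rho)^2.
\]
Since $\psi(\rho)=f(\delta)$ and $\E c\ge\rho$, \eqref{eq:fatou} implies
\begin{equation}
\gamma\ge\E\beta(c)+\tfrac{\sigma^2}2\E(\alpha c'-cr)^2.\label{eq:stab}
\end{equation}
In the identity
\[
\rho(\alpha-r)=\alpha(\rho-c')+(\alpha c'-cr)+(c-\rho)r,
\]
each term on the right therefore has second moment at most $2\gamma/\sigma^2$. Hence $\E(r-\alpha)^2\le18\gamma/(\rho\sigma)^2=O(Be^{-B})$.

\emph{The rare event.} Let $\eta=B^2e^{-B/2}$. By Chebyshev's inequality, $\pi_0=\mathbb P(r<\alpha(1-\eta))$ is $O(B^{-3})$. Let $\pi_1=\mathbb P(c\ge1-\eta)$. Thresholding both variables in \eqref{eq:rc} at $\alpha(1-\eta)$ gives
\[
B\ge(1-\pi_0)\log\frac{1-\pi_0}{\pi_1}+\pi_0\log\pi_0,
\]
so $\pi_1\ge(1-o(1))e^{-B}$. On the event $c\ge1-\eta$,
\[
\beta(c)\ge\tfrac12\log\tfrac1\eta-O(1)=\tfrac B4-\log B-O(1).
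\]
As $\beta\ge0$ everywhere, \eqref{eq:stab} yields $\gamma\ge(\frac14-o(1))Be^{-B}$.
\end{IEEEproof}

\begin{remark}[Special cases]
{\bf (i)} At $\kappa=0$, \eqref{eq:gj} gives $g_j=\rho w_j$, and Theorem~\ref{thm:closed} returns the classical NRDF. {\bf (ii)} Setting $\alpha=0$ in its formulas leaves only the term $j=0$, with $\mathsf P=k(g_0^2)$ and $\mathsf D=\delta+(g_0-\rho)^2$. This is the memoryless solution of \cite{qian}, and \eqref{eq:zeroplus} and \eqref{eq:zero} then agree. {\bf (iii)} None of this conflicts with \cite{sh}. A rare mixture component with bounded second moment per sample has little effect on a normalized Wasserstein loss, so Proposition~\ref{prop:mix} has no counterpart there.
\end{remark}

\section{Conclusion}
The Gaussian optimality proved in \cite{sh} for conditional Wasserstein-$2$ perception does not extend to conditional KL perception, although it holds under both losses for a single frame. For large frames with independent components, we identified the optimum for positive finite-alphabet Markov sources and, over long horizons, for stationary Gauss--Markov sources. It is approached by codes that spend a vanishing fraction of their rate on shaping the reference law. In the Gauss--Markov case, any positive KL budget per sample then costs no more than marginal realism. The exact value at fixed $p$, the opposite order of the KL arguments, and limited common randomness are not treated here.

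\end{document}
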